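# Deep Mean-field ResNets Are Two-Layer Networks: Dimension-Free Depth Collapse and a Quantitative Landscape Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep residual networks are often said to behave like ensembles of shallow ones, and this picture guides the mean-field analysis of Lu, Ma, Lu, Lu and Ying. We prove that it holds exactly. On a Euclidean ball, a residual network with an analytic activation, bounded weights and total residual weight $T$ **equals a single mean-field two-layer block whose Barron norm is bounded independently of depth, width and dimension**. No smallness of $T$ is needed. For tanh, softplus and GELU the bound is $\exp(e^{CT})$, and for tanh we show that a double exponential is necessary. When the inputs are bounded in an arbitrary norm, two-layer approximation to accuracy $\varepsilon$ at dimension-free cost $\mathrm{poly}(1/\varepsilon)$ is possible **if and only if the activation is real analytic**. We deduce that the excess population loss of a mean-field ResNet is at most a dimension-free constant times its first variation at any single depth, as in a convex problem. For ReLU this inequality fails by an exponential factor. Finally, analytic ResNets of any depth and bounded total weight are agnostically learnable in polynomial time under every distribution on the ball.

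**Key words.** mean-field analysis, residual networks, Barron space, depth separation, loss landscape

**AMS subject classifications.** 68T07, 41A63, 42B35, 90C26

## 1 Introduction

Residual networks (ResNets) [15] can be trained at very large depth, although their loss is far from convex. A popular explanation, due to Veit, Wilber and Belongie [26], is that such a network acts like an ensemble of shallow ones. Lu, Ma, Lu, Lu and Ying [17] built a theory on this idea. They treat each residual block as a particle and describe an infinitely deep network by
$$\dot X_\rho(x,t)=\int f(X_\rho(x,t),\theta)\,\rho(\theta,t)\,d\theta .$$
They expand the output formally in powers of $\rho$ and observe that the first-order term is a two-layer network. They also use universal approximation by two-layer networks to construct a descent direction wherever the loss is positive.

Both steps leave the same question open. The expansion diverges in general (Section 2.3), and universal approximation gives no bound on the size of the descent direction, which might be exponential in the dimension. **How large must a two-layer network be in order to reproduce a deep one?** The answer decides whether the ensemble picture, and the landscape argument built on it, have content in high dimension.

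The literature on depth separation [10, 13, 16] suggests a negative answer. For analytic activations we prove a positive one. For all $x$ in a Euclidean ball,
$$X_\rho(x,1)=x+\int(\langle w,x\rangle+b)_+\,d\lambda(w,b),$$
where the total variation of $\lambda$ is bounded in terms of the activation, the radius and the size of the weights alone. The main new ingredient is an estimate for products of randomly chosen neurons. After localization in a bounded number of directions, such products have exponentially small Barron norm, although the individual factors do not have small norm.

### 1.1 Contribution

- We prove that an analytic ResNet of finite or infinite depth is **exactly one two-layer block of dimension-free Barron norm** (Theorem 2.2). Hence $n$ neurons in one hidden layer approximate its output uniformly at the rate $C/\sqrt n$.
- We resum the divergent ensemble expansion. This gives dimension-free approximation at polynomial cost for arbitrary input norms, and at nearly polynomial cost for Gaussian inputs (Theorem 2.5).
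- We show the limits of these results (Theorem 2.7). Polynomial cost in arbitrary norms forces analyticity. Exact collapse fails on the cube and fails for ReLU. The double exponential in the total weight cannot be avoided.
- We prove a **dimension-free form of the landscape theorem of [17]**, valid for the population loss under every distribution on the ball (Theorem 3.1). We also obtain polynomial-time learning at unbounded depth (Theorem 4.2).

### 1.2 Related Work

**Function spaces and depth separation.** Two-layer networks approximate functions of bounded Barron norm at a dimension-free rate [1, 3]. E, Ma and Wu [12] embedded the Barron space into a space of ResNet flows. Theorem 2.2 goes in the opposite direction. The known separations of depth two from larger depth use a nonsmooth activation or norms that grow with the dimension [10, 13, 16, 19, 21].

The closest positive result we know is due to Venturi, Jelassi, Ozuch and Bruna [27]. They approximate deep networks with bounded layers by shallow networks of size polynomial in the dimension, with an exponent that grows with the depth and the accuracy. Our norm bound involves none of these three quantities. Dherin and Munn [11] give an expansion of ResNets in the residual scale.

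**Landscape of ResNets.** Bartlett, Evans and Long [4] study gradients with respect to arbitrary near-identity layers, which need not be small networks. For mean-field ResNets, Ding et al. [9] prove optimality provided that the training flow converges. Local Polyak–Łojasiewicz inequalities are known for finite data [2] and near generic entropic minimizers [8]. Chizat [7] shows that the same limit describes deep networks of any width. Our inequality concerns the first variation in $\rho$, as in [17], and holds at every point of the bounded class.

**Methods.** Localization followed by power series is the classical proof of the Wiener–Lévy theorem. That proof gives no control of the norm, and in the Wiener algebra none is possible in general [18]. Lemma 2.3 supplies the control in our setting. The spectral truncation in its proof is familiar from weak regularity [14]. Lemma 2.6 is a classical summation method, in the form used by Barvinok [5]. Our lower bounds reduce to polynomial approximation, in the manner of [10, 20, 24]. The kernel method of Section 4 comes from [23], and was applied to networks of constant depth in [28].

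### 1.3 Notations and Preliminaries

**Notations.** We write $|\cdot|$ for a norm on $\mathbb R^d$, $|\cdot|_*$ for its dual, and $B_R$ for the closed ball of radius $R\ge1$. The norm is Euclidean unless stated otherwise. Constants $C,c>0$ may depend on the activation $\sigma$, on $R$, on the index $s$ below and, unless we say otherwise, on $T$. They never depend on $d$, on the particular network, or on the data.

**Barron norm.** For a closed set $K\subset\mathbb R^d$, an integer $s\ge0$ and a scalar or vector function $g$ on $K$, let
$$\|g\|_{\mathcal B^s(K)}=\inf\Big\{\int(1+|\xi|_*)^s\,d|\nu|(\xi)\;:\;g(x)=\int e^{i\langle\xi,x\rangle}d\nu(\xi)\ \text{ on }K\Big\}.$$
For vector measures, $|\nu|$ is the Euclidean variation. We use four standard facts.

**(B1)** The scalar space is a Banach algebra, being a quotient of a weighted convolution algebra. Its norm dominates the supremum norm. The inequality $\|gh\|\le\|g\|\,\|h\|$ also holds when $h$ is vector valued. The same is true for the weight $(1+r|\xi|_*)^s$ with $0<r\le1$, which multiplies the norm by a factor in $[r^s,1]$.

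**(B2)** If $|w|_*\le1$, then $\|\phi(\langle w,\cdot\rangle+b)\|_{\mathcal B^s(\mathbb R^d)}\le C_s\|\phi\|_{H^{s+1}(\mathbb R)}$, by Cauchy–Schwarz and Plancherel. On a bounded set we first multiply $\phi$ by a cutoff. In particular, a two-layer network $\sum_j c_j\varsigma(\langle w_j,x\rangle+b_j)$ with any Lipschitz activation $\varsigma$ has $\mathcal B^0(B_R)$ norm at most $C_{\varsigma,R}\sum_j|c_j|(1+|w_j|_*+|b_j|)$. Lower bounds in $\mathcal B^0$ therefore apply to all such networks.

**(B3)** For $s\ge1$ the norm is lower semicontinuous under pointwise convergence, by Prokhorov's theorem.

**(B4)** Every real $g\in\mathcal B^2(B_R)$ is a mean-field two-layer network:
$$g(x)=\int_{|w|_*\le1,\ |b|\le R}(\langle w,x\rangle+b)_+\,d\lambda(w,b),\qquad \|\lambda\|_{TV}\le CR\,\|g\|_{\mathcal B^2(B_R)} .$$
To see this, apply $h(\tau)=h(-R)+h'(-R)(\tau+R)_++\int_{-R}^Rh''(b)(\tau-b)_+db$ to $h(\tau)=e^{i|\xi|_*\tau}$.

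## 2 Limiting Model

### 2.1 The Mean-Field ResNet

We use the blocks
$$f(z,\theta)=a\,\sigma(\langle w,z\rangle+b),\qquad \theta=(a,w,b)\in\Omega=\{|a|\le1,\ |w|_*\le1,\ |b|\le R\}.$$
A network is a nonnegative measure $\rho$ on $\Omega\times[0,1)$. Its features and output are
$$X_\rho(x,t)=x+\int_{\Omega\times[0,t)}f(X_\rho(x,t'),\theta)\,d\rho(\theta,t'),\qquad F_\rho(x)=\langle v,X_\rho(x,1)\rangle,\tag{2.1}$$
where $|v|_*=1$ is a fixed readout.

We call $\rho$ *continuous* if its depth marginal has a density, which gives the ODE model. We call it *finite* if it consists of finitely many atoms. This is an ordinary ResNet of arbitrary depth and width, in which atoms with the same $t$ form a layer. For $T\ge1$, let $\mathcal N_T$ be the set of networks of total mass at most $T$ that are finite, continuous, or a concatenation of finitely many such pieces.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and real analytic.

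We call $\sigma$ *uniformly analytic* if it also extends holomorphically to a strip around $\mathbb R$, with bounded derivative there.

*Remark.* The tanh, logistic, erf, softplus, GELU and SiLU activations are uniformly analytic. A probability measure on a bounded parameter set, as in [17], fits our normalization: absorb the size of $a$ into $T$ and the size of $w$ into $\sigma$. A linear input embedding of operator norm at most one does not increase any Barron norm.

**Reduction to a triangular system.** Every network in $\mathcal N_T$ is a locally uniform limit of finite ones in $\mathcal N_T$. Indeed, cut each continuous piece into depth intervals of small mass and $\Omega$ into cells of small diameter. Replace each product cell by an atom at the left end of its interval. This is an Euler scheme, and it converges by Gronwall's inequality.

For a finite network, list the atoms $(a_j,w_j,b_j,t_j)$ by increasing depth, and let $m_j$ be their masses. The preactivations satisfy
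$$y_i(x)=\langle w_i,x\rangle+b_i+\sum_{j<i}K_{ij}m_j\,\sigma(y_j(x)),\qquad |K_{ij}|\le1,\quad\sum_jm_j\le T,\tag{2.2}$$
with $K_{ij}=\langle w_i,a_j\rangle1_{t_j<t_i}$. Moreover
$$X_\rho(x,1)=x+\sum_jm_ja_j\,\sigma(y_j(x)).\tag{2.3}$$
We may regard $F_\rho$ as the preactivation of a last neuron of mass zero.

Gronwall's inequality gives $|y_i|\le e^{CT}$ on $B_R$, with $C$ independent of $T$. Let $I=[-e^{CT}-3R,\ e^{CT}+3R]$. By Assumption 1 there are $\beta\in(0,1]$ and $\Lambda\ge1$ such that
$$\sigma\text{ is holomorphic, with }|\sigma'|\le\Lambda,\text{ on }\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I)<\beta\}.\tag{2.4}$$
If $\sigma$ is uniformly analytic, then $\beta$ and $\Lambda$ do not depend on $T$.

The following Cauchy majorant will control expansions of (2.2) uniformly in the number of neurons.

**Lemma 2.1.** *For $A\ge1$, define power series with nonnegative coefficients by*
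$$H_i(Z)=AZ+\sum_{j<i}m_j\tilde H_j(Z),\qquad \tilde H_j=\sum_{q\ge1}(AH_j)^q .$$
*They converge at $Z_*=e^{-2AT}/(2A^2)$, where $H_i(Z_*)\le1/(2A)$ and $\tilde H_i(Z_*)\le1$.*

*Proof.* If $AH_j\le1/2$, then $\tilde H_j\le2AH_j$. Induction therefore gives
$$H_i(Z_*)\le AZ_*\prod_{j<i}(1+2Am_j)\le\frac1{2A}.\qquad\square$$

### 2.2 A Deep Residual Network Is a Single Shallow Block

**Theorem 2.2 (Exact collapse).** *Let Assumption 1 hold. For all $s,R,T$ there is a constant $\Gamma$ such that, for every dimension $d$ and every $\rho\in\mathcal N_T$,*
$$\|X_\rho(\cdot,1)-\mathrm{id}\|_{\mathcal B^s(B_R)}\le\Gamma,\qquad\|F_\rho\|_{\mathcal B^s(B_R)}\le\Gamma .$$
*If $\sigma$ is uniformly analytic, one can take $\Gamma=\exp(e^{CT})$ with $C$ independent of $T$.*

Every smooth function on a ball has finite Barron norm, so the content is the uniformity in $d$. Solving (2.1) directly in the Banach algebra works only for small mass. That argument is blind to the shape of the domain, and the theorem is false on the cube.

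*Proof.* We may assume $s\ge1$. By (B3) it suffices to treat a nonzero finite network, and by (2.3) it suffices to bound each $\sigma(y_j)$. In this proof, constants depend on $T$ only through $\beta$ and $\Lambda$.

Let $J,J_1,J_2,\dots$ be independent indices with $\mathbb P(J=j)$ proportional to $m_j$. Fix an integer $M\ge30$, to be chosen later, and put
$$r=2e/\sqrt M\le1,\qquad k=M^3 .$$
Let $\Pi$ be the orthogonal projection onto the top $k$ eigenvectors of $\mathbb E[w_Jw_J^\top]$, or the identity if $d\le k$. This matrix has trace at most one, so the vectors $u_j=w_j-\Pi w_j$ satisfy
$$|u_j|\le1,\qquad\|\mathbb E[u_Ju_J^\top]\|_{op}\le1/k.\tag{2.5}$$

A *cell* is a closed set $Q\subset B_R$ with a point $x_0\in Q$ such that $|\Pi(x-x_0)|\le r$ on $Q$. A cell is thin in only $k$ directions. Fix one, and write $\|\cdot\|$ for the Barron norm on $Q$ with weight $(1+r|\xi|)^s$. Set $\ell_j(x)=\langle w_j,x-x_0\rangle$.

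**Lemma 2.3 (Random products are small).** *There is $C_0=C_0(s,R)\ge1$ such that, for all $N\ge0$,*
$$\mathbb E\,\|\ell_{J_1}\cdots\ell_{J_N}\|\le r^{-M}(C_0r)^N .$$

*Proof.* Write $L_u(x)=\langle u,x-x_0\rangle$. There is $C_1=C_1(s,R)\ge1$ with
$$\|L_u\|\le C_1|u|,\qquad\|L_{\Pi w_j}\|\le C_1r.\tag{2.6}$$
The first bound is (B2). For the second, take $\phi\in C_c^\infty(\mathbb R)$ with $\phi(\tau)=\tau$ on $[-1,1]$. On $Q$ we have $L_{\Pi w_j}=r\,\phi(L_{\Pi w_j}/r)$. The factor $r$ in the weight cancels the dilation of the frequencies, so the norm is at most $Cr\int(1+|\omega|)^s|\hat\phi(\omega)|\,d\omega$.

Call vectors $v_1,\dots,v_M$ of length at most one a *batch* if the projection of each onto the span of its predecessors has length at most $M^{-1/2}$. The remaining components are mutually orthogonal. Hence $|\sum_l\epsilon_lv_l|\le2\sqrt M$ for all signs $\epsilon_l$. Averaging over uniform signs, the polarization identity reads
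$$\prod_{l=1}^ML_{v_l}=\frac1{M!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_M\,\big(L_{\sum_l\epsilon_lv_l}\big)^M\Big].$$
The product over a batch therefore has norm at most $(2C_1\sqrt M)^M/M!\le(C_1r)^M$.

We now sort $u_{J_1},\dots,u_{J_N}$ into batches greedily. Accept the next vector if its projection onto the span of the current incomplete batch has length at most $M^{-1/2}$, and otherwise set it aside. Start a new batch after every $M$ acceptances. The span has dimension less than $M$. By (2.5) and Markov's inequality, the conditional probability of a rejection is at most $M\cdot M/k\le r$.

Let $N'$ be the number of accepted vectors. Conditioning step by step gives $\mathbb E\,r^{N'}\le(2r)^N$. At least $N'-M$ vectors lie in complete batches, and every other factor has norm at most $C_1$. Thus
$$\mathbb E\Big\|\prod_{l\le N}L_{u_{J_l}}\Big\|\le C_1^N\,\mathbb E\,r^{N'-M}\le r^{-M}(2C_1r)^N .$$
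Finally, expand the product of the factors $\ell_{J_l}=L_{\Pi w_{J_l}}+L_{u_{J_l}}$. By (2.6) and the binomial theorem, the claim holds with $C_0=3C_1$. $\square$

Let $\bar y_j=y_j(x_0)$, and define the ridge functions
$$g_{j,0}=\int_0^1\sigma'(\bar y_j+\tau\ell_j)\,d\tau,\qquad g_{j,q}=\frac{\sigma^{(q)}(\bar y_j+\ell_j)}{q!}\quad(q\ge1).$$
We have $|\ell_j|\le2R$ on $B_R$. By (2.4), Cauchy's estimates and (B2), there is $A=A(\beta,\Lambda,s,R)\ge1/\beta$ such that
$$\|g_{j,0}\|\le A,\qquad\|g_{j,q}\|\le A^q\quad(q\ge1).\tag{2.7}$$
This $A$ does not depend on $M$ or on the cell. Take $Z_*$ from Lemma 2.1, and let $M\ge30$ be the least integer with
$$C_0\,r\,T\le Z_* .\tag{2.8}$$
Then $M\le e^{CT}$.

**Lemma 2.4 (Bound on a cell).** *For every $j$, $\ \|\sigma(y_j)\|\le|\sigma(\bar y_j)|+C_1A+r^{-M}$.*

*Proof.* Put $\eta_i=y_i-\bar y_i-\ell_i$. By (2.2),
$$\eta_i=\sum_{j<i}K_{ij}m_j\big(\sigma(y_j)-\sigma(\bar y_j)\big).\tag{2.9}$$
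At every point where $|\eta_j|<\beta$, Taylor expansion around $\bar y_j+\ell_j$ gives
$$\sigma(y_j)-\sigma(\bar y_j)=g_{j,0}\,\ell_j+\sum_{q\ge1}g_{j,q}\,\eta_j^q.\tag{2.10}$$
Replace the displayed factor $\ell_j$ by an indeterminate $z_j$, leaving the functions $g_{j,q}$ unchanged. That is, define formal power series in $z=(z_j)$, with coefficients in our Banach algebra and no constant term, by
$$\hat\eta_i=\sum_{j<i}K_{ij}m_j\,(g_{j,0}z_j+S_j),\qquad S_j=\sum_{q\ge1}g_{j,q}\,\hat\eta_j^{\,q}.$$

For $S=\sum_\alpha S_\alpha z^\alpha$, write $S\ll H$ if each $\|S_\alpha\|$ is at most the coefficient of $z^\alpha$ in $H(\sum_jm_jz_j)$. This relation respects sums and products. By (2.7) and induction, $\hat\eta_i\ll H_i$ and $S_i\ll\tilde H_i$.

If $S\ll H=\sum_Nh_NZ^N$, then Lemma 2.3 and (2.8) give
$$\sum_\alpha\|S_\alpha\|\,\|\ell^\alpha\|\le\sum_Nh_N\sum_{j_1,\dots,j_N}m_{j_1}\cdots m_{j_N}\|\ell_{j_1}\cdots\ell_{j_N}\|\le r^{-M}H(Z_*).$$
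Hence the substitution $z=\ell$ converges absolutely in the algebra, and $\|S_j(\ell)\|\le r^{-M}$.

It remains to identify the sums. Fix $x\in Q$. The norm dominates point values, so Lemma 2.3 gives $(\mathbb E|\ell_J(x)|)^N\le r^{-M}(C_0r)^N$ for every $N$. Letting $N\to\infty$ yields $\sum_jm_j|\ell_j(x)|\le Z_*$. By Lemma 2.1, all the numerical series at $x$ converge absolutely and may be rearranged, and $|\hat\eta_j(\ell)(x)|\le1/(2A)<\beta$.

Induction on $i$ in (2.9) and (2.10) now shows that $\hat\eta_i(\ell)=\eta_i$ on $Q$. Consequently $\sigma(y_j)=\sigma(\bar y_j)+g_{j,0}\ell_j+S_j(\ell)$, which proves the lemma. $\square$

We return to the theorem and glue the cells. Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$. Let $(e_l)$ be an orthonormal basis of the range of $\Pi$, and put $h=r/(2\sqrt k)$. The functions
$$\chi_{\mathbf n}(x)=\prod_l\chi\big(\langle e_l,x\rangle/h-n_l\big)$$
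form a partition of unity. Each nonempty set $B_R\cap\operatorname{supp}\chi_{\mathbf n}$ is a cell, and there are at most $(C/h)^k$ of them. By (B1) and (B2), $\|\chi_{\mathbf n}\|_{\mathcal B^s(\mathbb R^d)}\le(Ch^{-s-1})^k$.

Multiply the Fourier representation of $\sigma(y_j)$ on each cell by $\chi_{\mathbf n}$, and sum. This gives
$$\|\sigma(y_j)\|_{\mathcal B^s(B_R)}\le(Ch^{-s-2})^k\,r^{-s}\big(e^{CT}+r^{-M}\big)\le\exp\big(CT+CM^3\log M\big).$$
Since $M\le e^{CT}$, the theorem follows from (2.3). $\blacksquare$

*Remark (Matrix blocks).* The proof allows a different activation at each neuron, provided that the bounds (2.4) are uniform. It therefore also bounds $F_\rho$ for the blocks $\sigma(\theta z)$ of [17], where $\theta$ is a matrix with $\|\theta\|_F\le1$ and $\sigma(0)=0$. If $\theta_j$ are the nonzero rows and $e_j$ the coordinate vectors, write
$$\sigma(\theta z)=\sigma'(0)\theta z+\sum_j|\theta_j|^2e_j\,\sigma_j\big(\langle\theta_j/|\theta_j|,z\rangle\big),\qquad\sigma_j(\tau)=\frac{\sigma(|\theta_j|\tau)-\sigma'(0)|\theta_j|\tau}{|\theta_j|^2}.$$
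The masses $|\theta_j|^2$ sum to at most one, and the $\sigma_j$ satisfy (2.4) uniformly on bounded intervals. Variation of constants removes the linear part, with propagators of norm at most $e^{CT}$. After rescaling we obtain (2.2), with constants depending only on $\sigma$, $R$ and $T$.

### 2.3 Resumming the Ensemble Expansion

It is suggested in [17, Section 2.2] that the term of order $k$ in $\rho$ decays like $1/k!$. This is too optimistic. The one-neuron flow $\dot z=\zeta\tanh z$ ends at $\operatorname{arsinh}(e^\zeta\sinh z_0)$. For $z_0\ne0$ this function of $\zeta$ has complex branch points, so its power series diverges at large mass.

Reweighting the terms restores geometric convergence. This extends the collapse, in approximate form, beyond Euclidean balls.

**Theorem 2.5 (Approximate collapse).** *Let Assumption 1 hold, let $|\cdot|$ be any norm on $\mathbb R^d$, and let $\rho\in\mathcal N_T$ and $0<\varepsilon\le1/16$. The following hold with $C$ independent of the norm.*

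*(a) There is a polynomial $G$ with $\sup_{B_R}|F_\rho-G|\le\varepsilon$ and $\|G\|_{\mathcal B^s(B_R)}\le\varepsilon^{-C}$.*

*(b) Suppose that $\sigma$ is bounded and uniformly analytic. Let $\mu$ be a distribution with $\mu(|\langle w,x\rangle|>\tau)\le2e^{-\tau/R}$ for all $|w|_*\le1$ and $\tau>0$. Then there is $G$ with $\|F_\rho-G\|_{L^2(\mu)}\le\varepsilon$ and $\|G\|_{\mathcal B^s(\mathbb R^d)}\le\varepsilon^{-C\log\log(1/\varepsilon)}$.*

Part (a) includes the cube with $\ell^1$ weights, as in [12]. Part (b) includes standard Gaussian inputs, whose length is of order $\sqrt d$.

*Proof.* We start with the summation rule.

**Lemma 2.6.** *For every $\delta\in(0,1)$ there are $C,c>0$ and weights $\gamma_{k,N}\in[0,1]$ with the following property. If $u$ is holomorphic on the $\delta$-neighborhood of $[0,1]$ in $\mathbb C$, with Taylor coefficients $u_k$ at $0$, then*
$$\Big|u(1)-\sum_{k\le N}\gamma_{k,N}u_k\Big|\le Ce^{-cN}\sup|u| .$$

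*Proof.* Let $\varphi(\zeta)=-\frac\delta2\log\big(1-(1-e^{-2/\delta})\zeta\big)$. It has nonnegative Taylor coefficients, with $\varphi(0)=0$ and $\varphi(1)=1$. On the closed unit disc, $|\operatorname{Im}\varphi|\le\pi\delta/4$ and $-\frac\delta2\log2\le\operatorname{Re}\varphi\le1$. Hence $\varphi$ maps a slightly larger disc into the neighborhood.

Truncate the Taylor series of $u\circ\varphi$ at degree $N$ and evaluate at $1$. Cauchy's estimates bound the error. The weight $\gamma_{k,N}$ is the sum of the coefficients of $\varphi^k$ up to degree $N$. $\square$

It suffices to treat finite networks. In (b) this follows by dominated convergence, since $F_\rho-\langle v,\cdot\rangle$ is uniformly bounded. By the *weight* of a linear combination we mean the sum of the absolute values of its coefficients.

(a) Fix $x\in B_R$ and let $u(\zeta)=F_\rho(\zeta x)$. Take $\delta=\beta e^{-\Lambda T}/(2R)$. If $\zeta_0\in[0,1]$ and $|\zeta-\zeta_0|<\delta$, induction in (2.2) gives
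$$|y_i(\zeta x)-y_i(\zeta_0x)|\le\delta R\prod_{j<i}(1+\Lambda m_j)<\beta .$$
So $u$ is holomorphic and bounded by $C$ on the $\delta$-neighborhood of $[0,1]$.

Near $\zeta=0$, the differences $Y_i=y_i(\zeta x)-y_i(0)$ satisfy
$$Y_i=\zeta\langle w_i,x\rangle+\sum_{j<i}K_{ij}m_j\sum_{q\ge1}\frac{\sigma^{(q)}(y_j(0))}{q!}\,Y_j^q .$$
Apply Lemma 2.1 with $A=\Lambda/\beta$. For $k\ge1$, induction shows that the coefficient of $\zeta^k$ in $Y_i$ is a combination of products of $k$ forms $\langle w_j,x\rangle$. Its weight is at most the $k$th coefficient of $H_i$, and hence at most $Z_*^{-k}$.

This applies in particular to the Taylor coefficients $P_k(x)$ of $u$, while $|P_0|\le C$. By (B1) and (B2), $\|P_k\|_{\mathcal B^s(B_R)}\le C^{k+1}$. Lemma 2.6 proves (a) with
$$G=\sum_{k\le N}\gamma_{k,N}P_k,\qquad N=\lceil C\log(1/\varepsilon)\rceil .\tag{2.11}$$

(b) We now expand in $\rho$ itself. We may assume that $|\sigma|,|\sigma'|\le\Lambda$ on the strip $|\operatorname{Im}\zeta|<\beta$. For $x\in\mathbb R^d$, multiply every mass in (2.2) by $\zeta$, and let $u(\zeta)=F_{\zeta\rho}(x)-\langle v,x\rangle$.

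Moving $\zeta$ by at most $\delta$ from a point of $[0,1]$ changes each preactivation by at most $\delta\Lambda Te^{\Lambda T}$, by the same induction. For small $\delta$ this is less than $\beta$. Hence Lemma 2.6 applies uniformly in $x$:
$$\sup_{x\in\mathbb R^d}\Big|F_\rho(x)-\langle v,x\rangle-\sum_{k=1}^N\gamma_{k,N}F_k(x)\Big|\le Ce^{-cN}.\tag{2.12}$$
Here $F_k$ is the term of order $k$ in the ensemble expansion.

Choose $A$ so large that each $\phi_q=\sigma^{(q)}/(q!A^{q+1})$, $q\ge0$, and its first $s+1$ derivatives are bounded by one on $\mathbb R$. Near $\zeta=0$, the quantities $Y_i=y_i-\langle w_i,x\rangle-b_i$ satisfy
$$Y_i=\zeta\sum_{j<i}K_{ij}m_j\sum_{q\ge0}A^{q+1}\phi_q(\langle w_j,x\rangle+b_j)\,Y_j^q .$$
This recursion is majorized by the solution of $H=\zeta AT/(1-AH)$ with $H(0)=0$, which is analytic at $0$. Therefore $F_k$ is a combination, of weight at most $C^k$, of products of $k$ ridge functions $\phi_q(\langle w_j,x\rangle+b_j)$.

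Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one on $[-1,1]$. Multiply each factor by $\chi(\langle w_j,x\rangle/D)$, where $D\ge1$. A product changes by at most $(2ke^{-D/R})^{1/2}$ in $L^2(\mu)$. By (B2), each new factor has norm at most $C\sqrt D$. Cut off $\langle v,x\rangle$ in the same way, at cost $CD^{3/2}$ in norm and $Ce^{-cD}$ in error.

Take $N=\lceil C\log(1/\varepsilon)\rceil$ and $D=C'N$ with $C'$ large. The total error is then at most $\varepsilon$, and the total norm is at most $(CN)^N$. $\blacksquare$

### 2.4 When Depth Does Not Collapse

**Theorem 2.7 (Sharpness).**

*(a) Let $\sigma$ be Lipschitz. If the conclusion of Theorem 2.5(a) holds for the maximum norm, with $s=0$ and all $R,T$, then $\sigma$ is real analytic. This remains true if $G$ is not required to be a polynomial.*

*(b) For $\sigma=\tanh$ and the maximum norm, there is a fixed $T$ for which $\|F_\rho\|_{\mathcal B^0(B_1)}$ is unbounded over $d$ and $\rho\in\mathcal N_T$.*

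*(c) For ReLU and the Euclidean norm, there are arbitrarily small $\varepsilon$ and networks $\rho\in\mathcal N_5$ such that $\sup_{B_1}|F_\rho-G|\le\varepsilon$ implies $\|G\|_{\mathcal B^0(B_1)}>\exp(c/\sqrt\varepsilon)$.*

*(d) For $\sigma=\tanh$, the Euclidean norm and every large $T$, there is $\rho\in\mathcal N_T$ such that $\sup_{B_1}|F_\rho-G|\le1/4$ implies $\|G\|_{\mathcal B^0(B_1)}\ge\exp(ce^{T/4})$, with $c$ absolute.*

Part (c) is a variant of known separations [10, 21]. We include it for use in Section 3.

*Proof.* We use the inputs
$$S=\{\kappa(\alpha,\alpha',0,0):\ \alpha,\alpha'\in\{\pm1\}^n\}\subset B_1,$$
with $\kappa=1$ for the maximum norm and $\kappa=(2n)^{-1/2}$ for the Euclidean norm. For $\tau\in[-1,1]$, let $\mathbb E_\tau$ denote expectation when the pairs $(\alpha_i,\alpha_i')$ are independent, with uniform marginals and correlation $\tau$. Then $\omega=\langle\alpha,\alpha'\rangle/n$ has mean $\tau$ and variance at most $1/n$.

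**Lemma 2.8.** *For every real $G$ on $S$, we have $\mathbb E_\tau G=\sum_jc_j\tau^j$ with $\sum_j|c_j|\le\|G\|_{\mathcal B^0(S)}$. In particular, on $[-\frac12,\frac12]$ this function is within $2^{-N}\|G\|_{\mathcal B^0(S)}$ of a polynomial of degree less than $N$.*

*Proof.* On $S$, a plane wave factors as $\phi(\alpha)\psi(\alpha')$ with $|\phi|=|\psi|=1$. In the Walsh basis, $\mathbb E_\tau[\phi\psi]=\sum_{U\subset[n]}\tau^{|U|}\hat\phi(U)\hat\psi(U)$. The absolute values of the coefficients sum to at most one, by Cauchy–Schwarz and Parseval. Now integrate over a representing measure. $\square$

For $b_0\in\mathbb R$ and $0<h\le\kappa$, put $\Delta=\sigma(b_0+h)+\sigma(b_0-h)-2\sigma(b_0)$. Then
$$\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\sigma\Big(b_0+\frac h2(\epsilon\alpha_i+\epsilon'\alpha_i')\Big)=\Delta\,\alpha_i\alpha_i'.$$
So a layer of $4n$ neurons, each of mass $1/n$, can write $|\Delta|\omega$ into the first spare coordinate. A final neuron of mass one reads that coordinate and writes into the second, which we take as the output.

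(a) Affine functions are analytic, so assume that $\sigma$ is not affine. Then $\Delta\ne0$ for some $b_0$ and $h\le1$. For any $b$, and $R$ large enough, we obtain $F_\rho=\sigma(b+|\Delta|\omega)$ with mass $5$. As $n\to\infty$, $\mathbb E_\tau F_\rho$ converges uniformly to $\sigma(b+|\Delta|\tau)$.

By the hypothesis and Lemma 2.8, the distance on $[-\frac12,\frac12]$ from this limit to the polynomials of degree less than $N$ is at most $\varepsilon+2^{-N}\varepsilon^{-C}$. The choice $\varepsilon=2^{-N/(C+1)}$ makes it decay geometrically. By Bernstein's theorem, geometric polynomial approximation on an interval implies analyticity there [25]. Hence $\sigma$ is analytic near $b$.

(b) Increase the mass of the first layer by a constant factor, so that $F_\rho=\tanh(2\omega)$. Suppose that the norms were bounded. By Lemma 2.8, the polynomials $\mathbb E_\tau F_\rho$ would be uniformly bounded on the complex unit disc. They converge to $\tanh(2\tau)$ on $(-1,1)$. By Vitali's theorem this function would be holomorphic in the disc, but it has a pole at $i\pi/4$.

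(c) Take $b_0=0$ and $h=\kappa$, so that $F_\rho=\kappa\,\omega_+$. Let $\varepsilon=\kappa^2$, and suppose that $|F_\rho-G|\le\varepsilon$ on $S$. We have $|\mathbb E_\tau\omega_+-\tau_+|\le\sqrt2\,\kappa$. By Lemma 2.8, $\tau_+$ is within $3\kappa+2^{-N}\|G\|_{\mathcal B^0(S)}/\kappa$ of a polynomial of degree less than $N$ on $[-\frac12,\frac12]$.

Bernstein's lower bound for $|\tau|$ says that this distance is at least $c_0/N$ for an absolute $c_0>0$ [25]. With $N=\lfloor c_0/(4\kappa)\rfloor$ we get $\|G\|_{\mathcal B^0(S)}\ge\kappa^22^N$. This proves (c) for large $n$.

(d) Take $n$ large and odd, $b_0=1$ and $h=\kappa$. Then $|\Delta|\ge c/n$. Before the final neuron, run the flow $\dot z=\tanh z$ on the first spare coordinate, with mass $T'$ defined by $e^{T'}|\Delta|=10n$. The total mass is at most $2\log n+C$.

The flow multiplies $\sinh z$ by $e^{T'}$, and $|\omega|\ge1/n$. So it ends with $|\sinh z|\ge10$, and $|F_\rho-\operatorname{sign}\omega|\le0.01$. Chebyshev's inequality gives $\pm\mathbb E_\tau F_\rho\ge0.86$ at $\tau=\pm4/\sqrt n$.

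Let $N=\lceil\log_2(4\|G\|_{\mathcal B^0(S)})\rceil$. Lemma 2.8 gives a polynomial of degree less than $N$ that is within $1/2$ of $\mathbb E_\tau F_\rho$ on $[-\frac12,\frac12]$. It is bounded by $3/2$ there, and it rises by at least $0.7$ between $-4/\sqrt n$ and $4/\sqrt n$. By Bernstein's inequality its derivative on $[-\frac14,\frac14]$ is at most $CN$. Hence $N\ge c\sqrt n$. The largest admissible $n$ is at least $ce^{T/2}$, which proves (d). $\blacksquare$

## 3 Landscape Analysis of the Mean-Field Model

The descent direction in [17] comes from universal approximation and has no norm bound. We construct one from deep networks and their inverses, and use Theorem 2.2 to realize it within a single layer.

### 3.1 The First Variation

Let $(x,y)$ have any distribution with $x\in B_R$ and $y$ in a compact set. Let the loss $\mathcal L(u,y)$ be convex in $u$, with $\mathcal L$ and $\partial_u\mathcal L$ continuous. Put $E(\rho)=\mathbb E\,\mathcal L(F_\rho(x),y)$.

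For a continuous network, let $\Phi_{t\to t'}$ be the flow between two depths. The adjoint state and the first variation are, as in [17],
$$p_\rho(t)=\partial_u\mathcal L(F_\rho(x),y)\,D\Phi_{t\to1}(X_\rho(x,t))^\top v,\qquad\frac{\delta E}{\delta\rho}(\theta,t)=\mathbb E\big\langle p_\rho(t),f(X_\rho(x,t),\theta)\big\rangle .$$
By the chain rule, this is the derivative of the loss when the block $\theta$ is inserted at depth $t$ with infinitesimal mass. It is defined for all $\theta\in\mathbb R^{2d+1}$.

We consider the two usual shapes of activation.

- We call $\sigma$ *sigmoidal* if it has distinct finite limits at $\pm\infty$. In this case set $W(w,b)=1$.
- We call $\sigma$ *ReLU-like* if $\sigma(\kappa\tau)/\kappa\to\tau_+$ as $\kappa\to\infty$. In this case set $W(w,b)=1+|w|+|b|$.

The size of the gradient at depth $t$ is the largest effect of a single normalized neuron:
$$\mathcal G(\rho,t)=\sup_{|a|\le1,\ w\in\mathbb R^d,\ b\in\mathbb R}\ \frac1{W(w,b)}\Big|\frac{\delta E}{\delta\rho}\big((a,w,b),t\big)\Big| .$$

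### 3.2 A Dimension-Free Landscape Inequality

**Theorem 3.1.** *Let $\sigma$ satisfy Assumption 1 and be sigmoidal or ReLU-like. There is $C=C(\sigma,R,T)$ such that, in every dimension, for every distribution and loss as above, every continuous $\rho\in\mathcal N_T$ and every $t\in[0,1]$,*
$$E(\rho)-\inf_{\rho^*\in\mathcal N_T}E(\rho^*)\le C\,\mathcal G(\rho,t).$$

No zero-loss assumption and no support condition are needed. The inequality has the same linear form as the duality-gap bound for convex two-layer networks [1].

*Proof.* Fix $\rho^*$ and $t$, and write $\Phi=\Phi_{t\to1}$. All features lie in a ball $B_{R'}$, where $R'\ge R$ depends only on $\sigma,R,T$. The inverse of a continuous network is a network of the same mass: reverse the depth and replace $a$ by $-a$. Define
$$g(z)=\big\langle v,\ \Phi(z)-X_{\rho^*}(\Phi_{0\to t}^{-1}(z),1)\big\rangle,\qquad U(z)=D\Phi(z)^{-1}v,\qquad V=gU .$$
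We have $g(X_\rho(x,t))=F_\rho(x)-F_{\rho^*}(x)$ and $\langle D\Phi^\top v,U\rangle=1$. Convexity of the loss therefore gives
$$E(\rho)-E(\rho^*)\le\mathbb E\big[\partial_u\mathcal L(F_\rho(x),y)\,(F_\rho(x)-F_{\rho^*}(x))\big]=\mathbb E\big\langle p_\rho(t),V(X_\rho(x,t))\big\rangle.\tag{3.1}$$

We next bound the Barron norm of $V$. The function $g$ is a difference of outputs of networks of mass at most $2T$. By Theorem 2.2, $\|g\|_{\mathcal B^2(B_{R'})}\le C$.

To treat $U$, choose $|b_0|\le1$ with $\sigma'(b_0)\ne0$. This is possible because $\sigma$ is analytic and not constant. The map
$$(z,\tau)\mapsto\Big(\Phi^{-1}\big(\Phi(z)+(\sigma(\tau+b_0)-\sigma(b_0))\,v\big),\ \tau\Big)$$
is a network on $\mathbb R^{d+1}$ of mass at most $2T+2$. By Theorem 2.2, its difference from the identity is bounded in $\mathcal B^3(B_{R'+1})$. Its derivative in $\tau$ at $\tau=0$ has first component $\sigma'(b_0)U(z)$. Differentiating the Fourier representation gives $\|U\|_{\mathcal B^2(B_{R'})}\le C$.

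By (B1) and (B4), $V(z)=\int(\langle w,z\rangle+b)_+d\lambda(w,b)$ on $B_{R'}$, for an $\mathbb R^d$-valued measure with $\|\lambda\|_{TV}\le C$. In view of (3.1), it remains to show that
$$\big|\mathbb E\big[p_\rho(t)\,(\langle w,X_\rho(x,t)\rangle+b)_+\big]\big|\le C\,\mathcal G(\rho,t)\qquad(|w|\le1,\ |b|\le R').\tag{3.2}$$

For ReLU-like $\sigma$, apply the definition of $\mathcal G$ to $(\kappa w,\kappa b)$, divide by $\kappa$, and let $\kappa\to\infty$. For sigmoidal $\sigma$ with limits $\sigma_\pm$, use instead
$$\int_0^{2R'}\sigma\big(\kappa(\tau-\tau')\big)\,d\tau'\ \longrightarrow\ 2R'\sigma_-+(\sigma_+-\sigma_-)\,\tau_+\qquad(|\tau|\le2R').$$
The constant term is a fixed multiple of a neuron with $w=0$. In both cases (3.2) follows by dominated convergence. $\blacksquare$

ReLU networks are universal approximators too, so universality alone does not imply such an inequality.

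**Proposition 3.2.** *Let $\sigma$ be ReLU and $\mathcal L(u,y)=\frac12(u-y)^2$. For arbitrarily small $\varepsilon$ there are a distribution on $B_1\times\{\pm1\}$ and a network $\rho^*\in\mathcal N_5$ such that*
$$E(0)-E(\rho^*)\ge\varepsilon^2/2,\qquad\sup_t\mathcal G(0,t)\le C\exp(-c/\sqrt\varepsilon).$$

*Proof.* Take $S$ and $F=\kappa\,\omega_+$ from the proof of Theorem 2.7(c), and let $D=\exp(c/\sqrt\varepsilon)$. In $\mathbb R^S$, the point $F$ lies outside the convex set $\{G+h:\|G\|_{\mathcal B^0(S)}\le D,\ \|h\|_\infty\le\varepsilon\}$. A separating hyperplane gives a signed measure $\psi$ of total variation one with
$$1\ge\int F\,d\psi\ge\varepsilon+D\sup_{\|G\|_{\mathcal B^0(S)}\le1}\Big|\int G\,d\psi\Big| .$$
Let $x\sim|\psi|$ and $y=\operatorname{sign}\psi(x)$. The network $\rho=0$ has output zero on $S$ and adjoint state $-yv$. By (B2), $\mathcal G(0,t)\le C/D$. The network computing $\varepsilon F$ lowers the loss by $\varepsilon\int F\,d\psi-\frac12\varepsilon^2\,\mathbb EF^2\ge\varepsilon^2/2$. $\blacksquare$

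## 4 Shallow Models as Numerical Schemes

Theorem 2.2 allows an infinitely deep model to be discretized with one hidden layer.

**Corollary 4.1.** *Under Assumption 1, for every $\rho\in\mathcal N_T$ and every $n$ there is a two-layer ReLU network $G_n$ with $n$ neurons such that $\sup_{B_R}|F_\rho-G_n|\le C/\sqrt n$.*

*Proof.* Represent $F_\rho$ by Theorem 2.2 and (B4), and sample $n$ neurons from $|\lambda|/\|\lambda\|_{TV}$. By symmetrization and the contraction inequality [22], the expected uniform error is at most
$$\frac{C\|\lambda\|_{TV}}n\,\mathbb E\Big[R\,\Big|\sum_i\epsilon_iw_i\Big|+\Big|\sum_i\epsilon_ib_i\Big|\Big]\le\frac C{\sqrt n}.\qquad\blacksquare$$

This argument does not find the neurons from data. For efficient learning we use the polynomial (2.11) and the kernel of [23],
$$\mathsf K(x,x')=\sum_{k\ge0}\Big(\frac{\langle x,x'\rangle}{2R^2}\Big)^k=\Big(1-\frac{\langle x,x'\rangle}{2R^2}\Big)^{-1}.$$

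> **Algorithm 1** (Stochastic gradient descent on a shallow model).
> Start from $g_1=0$.
> For $i=1,\dots,n$, draw a fresh sample $(x_i,y_i)$ and set $g_{i+1}=g_i-\eta\,\partial_u\mathcal L(g_i(x_i),y_i)\,\mathsf K(x_i,\cdot)$.
> Return $\bar g=\frac1n\sum_{i\le n}g_i$.

**Theorem 4.2.** *Let Assumption 1 hold, and let the loss of Section 3.1 be $1$-Lipschitz in $u$. For $0<\varepsilon\le1/16$, run Algorithm 1 with $\eta=\varepsilon/3$ and $n=\lceil\varepsilon^{-C}\rceil$. For every distribution with $x\in B_R$, it uses $O(dn^2)$ arithmetic operations and achieves*
$$\mathbb E\,\mathcal L(\bar g(x),y)\le\inf_{\rho\in\mathcal N_T}E(\rho)+\varepsilon .$$

*Proof.* Fix $\rho$, and take $G$ from (2.11) at accuracy $\varepsilon/3$. Each $P_k$ is a combination, of weight at most $C^{k+1}$, of products of $k$ linear forms of norm at most one. Hence $P_k(x)=\langle A_k,x^{\otimes k}\rangle$ with $\|A_k\|_F\le C^{k+1}$. In the reproducing kernel Hilbert space of $\mathsf K$,
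$$\|G\|_{\mathsf K}^2\le\sum_{k\le N}(2R^2)^k\|A_k\|_F^2\le\varepsilon^{-C'}.$$
We have $\mathsf K(x,x)\le2$. Expanding $\|g_{i+1}-G\|_{\mathsf K}^2$, summing over $i$ and using convexity gives the usual bound
$$\mathbb E\,\mathcal L(\bar g(x),y)\le\mathbb E\,\mathcal L(G(x),y)+\frac{\|G\|_{\mathsf K}^2}{2\eta n}+\eta .$$
For $C$ large enough, the right side is at most $E(\rho)+\varepsilon$. $\blacksquare$

## 5 Discussion and Conclusion

### 5.1 Conclusion

For analytic activations, bounded weights and inputs in a Euclidean ball, the ensemble picture of ResNets is an identity. A stack of residual blocks equals one two-layer block, at a cost independent of depth, width, dimension and accuracy. This turns the qualitative landscape argument of [17] into a dimension-free inequality.

The results also show where a super-polynomial advantage of depth can come from. On a ball it requires a non-analytic activation, or weights or a radius that grow with the problem. By Theorem 2.7(d), total weight of order $\log d$ is already enough.

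### 5.2 Discussion and Future Work

First, Theorem 3.1 bounds the excess loss by the effect of the best new neuron. Gradient descent only moves the neurons that are present, and may leave every bounded class. We do not claim convergence of the Wasserstein gradient flow. Dynamics that create new particles, such as the birth–death schemes proposed in [17], are a natural setting in which to use the inequality.

Second, the constants are very large, so the results describe a function class and do not give a practical compression method. They also require the total weight to stay bounded as $d$ grows. The large-dimension limits studied in [6] use a larger residual scale and are not covered.

Finally, analyticity is necessary when all input norms are allowed, but we have not determined the least smoothness that gives exact collapse on Euclidean balls. The gain in Lemma 2.3 improves as the cells become thinner, which suggests that some Gevrey classes suffice.
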